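# Locally Sparse Reconstruction in Coherent Dictionaries from Few Random Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the reconstruction of a matrix $U\in\mathbb R^{M\times N}$ with at most $s$ nonzero entries per row from $AUB^T$, where the dictionary $B\in\mathbb R^{T\times N}$ may be arbitrarily coherent. We assume that $A\in\mathbb R^{L\times M}$ has independent Gaussian or $\pm1$ entries and that any $q$ columns of $B$ are linearly independent.

For fixed $s$ we give a polynomial-time algorithm which, with high probability, recovers any given $U$ with at most $k$ nonzero entries per column exactly from noise-free data. It needs $L$ of order $k\log(eM/k)+(s^2M/q)\log N$, plus a term polynomial in $T$ and in the logarithms of $M$, the conditioning of $B$ and the dynamic range of $U$. If $q\ge T/2$ and $M$ is so large that this term is dominated, the bound is optimal up to logarithmic factors. A variant treats continuous Chebyshev dictionaries, with one atom in every pixel and distinct parameters.

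We also show that convexity is a real obstruction. For certain dictionaries, including a grid of decaying exponentials, our method needs $L=O(M\log T/T)$ for large $M$, while every convex regularizer chosen independently of $A$ needs $L\ge cM$ on some locally 1-sparse matrix. This includes the $\ell^{1,\infty}$-norm.

## 1 Introduction

In dynamic and spectral imaging, the signal in one pixel is often a combination of very few elements of a known dictionary. Heins, Moeller and Burger [1] formulated this *local sparsity* for the inverse problem

$$AUB^T=W. \tag{1}$$

Here $A\in\mathbb R^{L\times M}$ maps $M$ pixels to $L$ detectors, and the columns $b_j$ of $B\in\mathbb R^{T\times N}$ are $N\ge T$ atoms sampled at $T$ time steps. The prior is that $\|U\|_{0,\infty}=\max_i\|u_{i\bullet}\|_0$ is at most a small number $s$. They relaxed this quantity to $\|U\|_{1,\infty}=\max_i\|u_{i\bullet}\|_1$ and suspected that the relaxation is not tight. Their recovery theorem requires an injective $A$, in which case the pixels decouple.

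The case of interest is $L\ll M$. Since there are $sM$ unknown amplitudes and $LT$ data, one may hope for $L\approx sM/T$. Two difficulties arise: the same operator acts at every time step, and the atoms are nearly parallel. Typical situations are:

- *Kinetic modeling and fluorescence-lifetime imaging*, where the atoms are decaying exponentials, possibly multiplied by an invertible convolution matrix.
- *Hyperspectral imaging*, where the atoms form a library of similar spectra, and a single-pixel camera uses the same masks in all channels.

Such dictionaries are far from incoherent, but they are typically in general position. We assume nothing more.

**Definition 1 ($q$-Independence).** A dictionary with unit columns is *$q$-independent with constant $\sigma>0$* if $\|Bw\|\ge\sigma\|w\|$ whenever $\|w\|_0\le q$.

### 1.1 Contributions

Guarantees for Kronecker products based on restricted isometries [2, 3] require both factors to act almost isometrically on sparse vectors. In the hierarchical version [4], $A$ has to be injective as soon as all pixels are active. Dasarathy et al. [5] recover matrices with sparse rows and columns, but choose both $A$ and $B$ at random. Davies et al. [6] apply the projected Landweber iteration [7] to a one-atom-per-pixel model. They change the sampling in every time step and assume that differences of atoms are flat. Separation-free results such as [8] concern a single nonnegative signal. We know of no earlier guarantee for (1) with $L$ close to $M/T$ and a general coherent dictionary.

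We prove the following for Gaussian or $\pm1$ matrices $A$, for each fixed signal and with high probability.

- For a $q$-independent dictionary, $AU$ can be computed from $AUB^T$ once $L\gtrsim(s^2M/q)\log N$, up to an additive term that depends on $T$ and on the number of digits of precision (Theorem 2). The error is at most the noise level times $CMsq/\sigma^2$.
- If the columns of $U$ are $k$-sparse and also $L\gtrsim k\log(eM/k)$, then $U$ is recovered exactly from exact data (Theorem 3). The constant $\sigma$ affects $L$ only through its logarithm, in the additive term.
- For one atom in every pixel with distinct parameters, the dictionary may be a continuous Chebyshev system, and $\log N$ becomes $\log T$ (Theorem 4).
- For two explicit dictionaries, no convex regularizer that is fixed before $A$ is drawn achieves this (Theorem 5). One of the two examples is nonnegative.

Our algorithm rescales the dictionary in every step by an estimate of the covariance of the current error. The error norm need not decrease. Instead we show that a determinant decreases until the error has low rank, and that an error of low rank involves only a few atoms.

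Several ingredients have precedents. The role of rank in joint sparsity is emphasized in [9]. Matrix-valued approximate message passing also tracks an error covariance, with an asymptotic analysis for a fixed signal distribution [10, 11]. Held-out measurements appear in [12], and the log-determinant as a surrogate for rank in [13]. Limits of convex regularization for other models are studied in [14, 15].

### 1.2 Organization of this Work

Section 2 contains the setting and the basic estimates. In Section 3 we state the iteration and prove that it stops with an error of low rank. Section 4 derives the recovery theorems, and Section 5 is devoted to convex regularization. A concentration inequality is proved in Appendix A.

## 2 Basic Properties and Formulations

In this section we formulate the problem for a general pixel model and derive estimates that hold in all relevant metrics at once. We write $\|\cdot\|$ for the Euclidean and the operator norm, and $C,c$ for positive absolute constants.

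### 2.1 Problem Formulation

Throughout, $T\ge2$, $M\ge3$ and $L\le M$. The entries of $A$ are independent and either all standard Gaussian or all uniform on $\{\pm1\}$. The data are

$$W=AZ+\Xi,\qquad \|\Xi\|_F\le\delta\le1,$$

where the dynamic image $Z\in\mathbb R^{M\times T}$ is fixed and $\delta>0$ is known. The $L$ pairs formed by a row of $A$ and the same row of $\Xi$ are independent. For exact data, $\delta$ is a free accuracy parameter. Given a failure probability $p\in(0,\frac12)$, we set

$$\Lambda=\log(M/\delta),\qquad \Gamma=T\Lambda\,\big(T+\log(\Lambda/p)\big).$$

We use two standard facts about such random matrices.

**(F1)** [16, Chapter 4] A matrix with $\ell$ rows has norm at most $C(\sqrt\ell+\sqrt M+u)$ with probability at least $1-2e^{-u^2}$. If $\ell\ge C(T+u^2)$, then with the same probability it stretches all vectors of a fixed subspace of dimension at most $T$ by a factor between $\sqrt\ell/2$ and $2\sqrt\ell$.

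**(F2)** [17, Chapters 6 and 9] If $L\ge Ck\log(eM/k)$, the following holds with probability at least $1-2e^{-cL}$. All $k$-sparse $x$ satisfy $\|Ax\|\ge\|x\|$. Moreover, whenever $\|Ax-y\|\le\eta$, every minimizer $\tilde x$ of the $\ell^1$-norm under this constraint satisfies

$$\|\tilde x-x\|\le C\Big(k^{-1/2}\min_{\|x'\|_0\le k}\|x-x'\|_1+\eta/\sqrt L\Big).$$

**Definition 2 (Pixel Model and Entropy).** A *pixel model* is a compact subset $\Sigma_0$ of the unit ball of $\mathbb R^T$ containing $0$. Let $\Sigma$ be the set of $M\times T$ matrices with all rows in $\Sigma_0$, let $Z\in\Sigma$, and let $\mathcal D\supset Z-\Sigma$ be closed under multiplication by positive scalars. A number $H\ge M$ is an *entropy bound* if, for every invertible $\gamma\in\mathbb R^{T\times T}$, the set $\{F\in\mathcal D\gamma:\|F\|_F\le1\}$ contains a $T^{-2}$-net in the Frobenius norm with at most $e^H$ points.

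In Sections 2 and 3 we fix an integer $1\le r\le T$ and assume

$$Lr\ge C_*(H+\Gamma) \tag{2}$$

with a sufficiently large absolute constant $C_*$. Putting $h=(H+\Gamma)/L$, we have

$$1\le M/L\le h\le r/C_*,\qquad M\ge L\ge C_*\Lambda\big(T+\log(\Lambda/p)\big).$$

In particular $T\ge C_*$ and $M\ge C_*T$.

### 2.2 Uniform Estimates in a Variable Metric

Let $\Phi_0$ consist of the first $L_0=\lceil L/2\rceil$ rows of $A$, divided by $\sqrt{L_0}$. The usual bound for $\langle\Phi_0F,\Phi_0F'\rangle$ has an exponential tail, which is too weak for us. The tail becomes Gaussian if $\|\Phi_0F\|$ is bounded.

**Lemma 1 (Concentration).** Let $F,F'\in\mathbb R^{M\times T}$ be fixed with $\|F\|\le4$ and $\|F'\|_F\le1$, and let $u>0$. Each of the events

$$\big\{\|\Phi_0F\|_F\ge\|F\|_F+u\big\},\qquad \big\{\|\Phi_0F\|\le4,\ \ \langle F,F'\rangle-\langle\Phi_0F,\Phi_0F'\rangle\ge u\big\}$$

has probability at most $\exp(-L_0u^2/512)$.

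The proof is given in Appendix A.

For a symmetric $T\times T$ matrix $S$, let $[S]$ be obtained by rounding the entries to the nearest multiple of $\delta^2/T$. Then $\|[S]-S\|\le\delta^2/2$. Let $\mathcal G$ be the set of rounded symmetric matrices $G$ with $\delta^2I\preceq G\preceq M^2I$. Counting entries gives $|\mathcal G|\le(M^3/\delta^2)^{T^2}\le e^{3\Gamma}$.

**Lemma 2 (Uniform Estimates).** With probability at least $1-p/4$ we have $\|\Phi_0\|^2\le Ch\le T$, and for all $G\in\mathcal G$ and all $F,F'\in\mathcal DG^{-1/2}$ with $\|F\|\le3$:

(a) $\|\Phi_0F\|_F\le\|F\|_F+C\sqrt h$;

(b) if $\|\Phi_0F\|\le3$, then $\langle F,F'\rangle-\langle\Phi_0F,\Phi_0F'\rangle\le C\sqrt h\,\|F'\|_F$.

*Proof.* The norm bound follows from (F1) with $u=\sqrt M$. For each $G$ take the net of Definition 2 with $\gamma=G^{-1/2}$. We apply Lemma 1 with $u=C\sqrt h$ to all pairs $(F_0,F_0')$ for which $F_0/(3\sqrt T)$ and $F'_0$ lie in this net and $\|F_0\|\le4$. There are at most $e^{3\Gamma+2H}$ pairs in total, and $L_0h\ge(H+\Gamma)/2$. Hence the union bound applies.

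Now let $F,F'$ be given, without loss of generality with $\|F'\|_F=1$. Since $\|F\|_F\le3\sqrt T$, we can choose $F_0,F_0'$ with $\|F-F_0\|_F\le3T^{-3/2}$ and $\|F'-F'_0\|_F\le T^{-2}$. Then $\|F_0\|\le4$, and in case (b) also $\|\Phi_0F_0\|\le4$. Because $\|I-\Phi_0^T\Phi_0\|\le T$, passing from $(F_0,F_0')$ to $(F,F')$ changes each estimate by at most $6T^{-1/2}\le\sqrt h$. ∎

### 2.3 Thin Ellipsoids

We call a positive definite matrix $G$ *thin* if at most $r$ of its eigenvalues exceed $9\delta^2$.

**Lemma 3 (Spanning Points).** Let $G$ be thin and let $\mathcal K$ be a compact subset of $\{x:\|G^{-1/2}x\|\le3\}$. Then there are at most $r$ points of $\mathcal K$ whose span has distance at most $9(r+1)\delta$ from every $x\in\mathcal K$.

*Proof.* Let $P$ project onto the eigenvectors with eigenvalues above $9\delta^2$. Then $\|(I-P)x\|\le9\delta$ on $\mathcal K$. Let $d\le r$ be the dimension of the span of $P\mathcal K$, and choose $x_1,\dots,x_d\in\mathcal K$ such that $Px_1,\dots,Px_d$ span a parallelepiped of maximal volume. By Cramer's rule, every $x\in\mathcal K$ satisfies $Px=\sum_at_aPx_a$ with $|t_a|\le1$. Thus

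$$\Big\|x-\sum_at_ax_a\Big\|=\Big\|(I-P)\Big(x-\sum_at_ax_a\Big)\Big\|\le9(r+1)\delta.\qquad∎$$

## 3 Algorithm

In this section we introduce the iteration and show that it stops with an error contained in a thin ellipsoid. No independence of the atoms is needed for this.

### 3.1 Projection with Adaptive Weights

Let $m=\lfloor200T\Lambda/r\rfloor+1$. We split the last $\lfloor L/2\rfloor$ rows of $A$ into $m$ blocks of $L_1=\lfloor\lfloor L/2\rfloor/m\rfloor$ rows and ignore the remainder. Dividing by $\sqrt{L_1}$ gives matrices $\Phi_1,\dots,\Phi_m$. For $0\le t\le m$, let $W_t=\Phi_tZ+\Xi_t$ be the correspondingly scaled data, so that $\|\Xi_t\|_F\le\delta$.

**Algorithm 1.** Start with $X_1=0$. For $t=1,\dots,m$:

1. Compute the residuals $R=W_0-\Phi_0X_t$ and $V=W_t-\Phi_tX_t$.
2. Set $G_t=[R^TR+V^TV+2\delta^2I]$.
3. If $G_t$ is thin, stop and return $(X_t,G_t)$.
4. Otherwise let $X_{t+1}$ minimize $\|(X-X_t-\Phi_0^TR)\,G_t^{-1/2}\|_F$ over $X\in\Sigma$, breaking ties by a fixed rule.

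Step 4 decouples into one projection onto $\Sigma_0$ per pixel. The large block $\Phi_0$ is reused in all steps. The small block $\Phi_t$ is used only once, and it detects those parts of the error that lie close to the kernel of $\Phi_0$.

### 3.2 Stopping with an Error of Low Rank

**Theorem 1 (Rank Reduction).** Assume (2). With probability at least $1-p/2$, the conclusions of Lemma 2 hold and Algorithm 1 returns $X\in\Sigma$ and a thin matrix $G$ such that

$$(Z-X)^T(Z-X)\preceq8G .$$

*Proof.* For the analysis we let the iteration continue regardless of step 3. The error $E_t=Z-X_t$ depends only on the blocks $0,\dots,t-1$, so it is independent of $\Phi_t$. Since $m\le201T\Lambda/r$, condition (2) gives $L_1\ge C(T+\log(m/p))$. By (F1), with probability at least $1-p/4$,

$$\tfrac12\|E_tx\|\le\|\Phi_tE_tx\|\le2\|E_tx\|\qquad\text{for all }x\text{ and all }t\le m.$$

We work on this event and on that of Lemma 2. Fix $t$ and write

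$$E=E_t,\qquad E'=E_{t+1},\qquad G=G_t,\qquad K=E^T\Phi_0^T\Phi_0E.$$

*1. The weight.* We have $R=\Phi_0E+\Xi_0$ and $V=\Phi_tE+\Xi_t$. Moreover, $G-R^TR-V^TV$ lies between $\delta^2I$ and $3\delta^2I$. Therefore

$$E^TE\preceq8G,\qquad K\preceq2G,\qquad G\preceq8E^TE+2K+7\delta^2I. \tag{3}$$

The first inequality is the asserted one, so it only remains to prove that the algorithm stops. Since $\|E\|^2\le4M$ and $\|\Phi_0\|^2\le T$, the last inequality shows $G\in\mathcal G$.

*2. The projection.* Let $F=EG^{-1/2}$ and $F'=E'G^{-1/2}$. By (3), $\|F\|\le3$ and $\|\Phi_0F\|\le3$. Comparing $X_{t+1}$ with the competitor $Z$ in step 4 yields

$$\|F'\|_F^2\le2\big\langle F',\,F-\Phi_0^T\Phi_0F-\Phi_0^T\Xi_0G^{-1/2}\big\rangle .$$

The noise term satisfies $\|\Phi_0^T\Xi_0G^{-1/2}\|_F\le\|\Phi_0\|\le C\sqrt h$. With Lemma 2(b) we obtain

$$\|F'\|_F^2\le Ch. \tag{4}$$

*3. The effective rank.* Define

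$$\widehat G=E^TE+\delta^2I,\qquad \tau=\operatorname{tr}(\widehat G^{-1}E^TE),\qquad Q=\widehat G^{-1/2}K\widehat G^{-1/2}.$$

The matrix $G^\circ=[\widehat G+\delta^2I]$ belongs to $\mathcal G$ and satisfies $\widehat G\preceq G^\circ\preceq3\widehat G$. Thus $F^\circ=E(G^\circ)^{-1/2}$ has $\|F^\circ\|\le1$ and $\|F^\circ\|_F^2\le\tau$. Lemma 2(a) gives

$$\operatorname{tr}Q\le3\|\Phi_0F^\circ\|_F^2\le6\tau+Ch. \tag{5}$$

Suppose that $G$ is not thin. Then $x^TGx\ge9\delta^2\|x\|^2$ on a subspace of dimension larger than $r$. On this subspace, $x^T(8E^TE+2K)x$ is at least $2\delta^2\|x\|^2$ by (3). It is also at least $8\|Ex\|^2$, and hence at least $x^T\widehat Gx$. Consequently $\widehat G^{-1/2}(8E^TE+2K)\widehat G^{-1/2}$ has more than $r$ eigenvalues of size at least one. Taking the trace and using (5), we find

$$r\le8\tau+2\operatorname{tr}Q\le20\tau+Ch. \tag{6}$$

*4. The determinant.* Let $\psi_t=\log\det(I+\delta^{-2}E_t^TE_t)\ge0$, and put

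$$D=\delta^2\widehat G^{-1},\qquad P=\widehat G^{-1/2}E'^TE'\widehat G^{-1/2},\qquad S=I+Q/12.$$

Then $\operatorname{tr}D=T-\tau$. By (3) we have $\widehat G^{-1/2}G\widehat G^{-1/2}\preceq8I+2Q\preceq24S$, so that $\operatorname{tr}(S^{-1}P)\le24\|F'\|_F^2$. We apply the inequality $\log\det Y\le\operatorname{tr}Y-T$ to $S$ and to $S^{-1/2}(D+P)S^{-1/2}$. Using $S\succeq I$, (4) and (5), this gives

$$
\begin{aligned}
\psi_{t+1}-\psi_t=\log\det(D+P)&\le\tfrac1{12}\operatorname{tr}Q+\operatorname{tr}\big(S^{-1}(D+P)\big)-T\\
&\le\tfrac1{12}\operatorname{tr}Q-\tau+24\|F'\|_F^2\ \le\ -\tau/2+Ch .
\end{aligned}
$$

If $G$ is not thin, then by (6) the right-hand side is at most $-r/40+Ch\le-r/100$.

Finally, $\psi_1\le T\log(1+M/\delta^2)\le2T\Lambda$. If none of $G_1,\dots,G_m$ were thin, we would get $\psi_{m+1}\le2T\Lambda-mr/100<0$, which is impossible. ∎

## 4 Exact Recovery of Locally Sparse Solutions

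In this section we remove the remaining error of low rank, first for finite and then for continuous dictionaries.

### 4.1 Unmixing the Data

Each detector sees a mixture of up to $N$ atoms, and $B$ need not be injective. Nevertheless the atoms can be separated.

**Theorem 2 (Unmixing).** Let $B\in\mathbb R^{T\times N}$, $N\ge T$, be $q$-independent with constant $\sigma$, where $q\le T$. Let $Z=\widehat UB^T$ with $\|\widehat U\|_{0,\infty}\le s$ and $\|\widehat U\|_{1,\infty}\le1$. Assume

$$L\ge C\,\frac sq\,\big(sM\log N+\Gamma\big). \tag{7}$$

Then an algorithm computes $Y\in\mathbb R^{L\times N}$ such that, with probability at least $1-3p/4$,

$$\|Y-A\widehat U\|_F\le\eta:=CMsq\,\delta/\sigma^2 .$$

For fixed $s$, its number of arithmetic operations is polynomial in $M$, $N$ and $\Lambda$.

*Proof.* We choose

$$\Sigma_0=\{Bu:\|u\|_0\le s,\ \|u\|_1\le1\},\qquad\mathcal D=\{\Delta B^T:\|\Delta\|_{0,\infty}\le2s\}.$$

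For every $\gamma$, the set $\mathcal D\gamma$ is a union of at most $N^{2sM}$ subspaces of dimension at most $2sM$. Each of their unit balls has a $T^{-2}$-net with at most $(3T^2)^{2sM}$ points. Thus $H=10sM\log N$ is an entropy bound.

Let $r=\lfloor q/(2s)\rfloor-1$. Since $L\le M$, condition (7) forces $q/s$ to be large. Hence $r\ge q/(4s)$, and (2) holds. A projection onto $\Sigma_0$ consists of at most $N^s$ quadratic problems in $s$ variables. Theorem 1 provides a matrix $X=UB^T$ with $\|U\|_{0,\infty}\le s$ and a thin $G$.

Set $\lambda=5q\delta/\sigma$ and

$$\mathcal W=\{w:\|w\|_0\le2s,\ \|G^{-1/2}Bw\|\le3\},\qquad J=\{j:|w_j|>\lambda\text{ for some }w\in\mathcal W\}.$$

The set $J$ can be computed. Indeed, among the $w\in\mathcal W$ supported in a set $\Omega\ni j$ of size $2s$, the maximum of $w_j^2$ is the corresponding diagonal entry of $9(B_\Omega^TG^{-1}B_\Omega)^{-1}$.

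We claim that $|J|\le q$. Lemma 3, applied to $B\mathcal W$, yields $w^1,\dots,w^d\in\mathcal W$ with $d\le r$ and the following property: for every $w\in\mathcal W$ there are $t_a$ such that

$$\Big\|B\Big(w-\sum_at_aw^a\Big)\Big\|\le9(r+1)\delta\le5q\delta .$$

The vector in brackets has at most $2s(r+1)\le q$ nonzero entries, so its norm is at most $\lambda$. Hence $J$ is contained in the union of the supports of the $w^a$. This proves the claim, and it follows that $\|B_J^\dagger\|\le1/\sigma$.

We define $Y$ by its columns inside and outside of $J$:

$$Y_J=AU_J+(W-AUB^T)(B_J^\dagger)^T,\qquad Y_{J^c}=AU_{J^c}.$$

By Theorem 1, all rows of $\Delta=\widehat U-U$ belong to $\mathcal W$. Let $\Delta'$ be $\Delta$ with the columns in $J$ set to zero. Each row of $\Delta'$ has at most $2s$ nonzero entries, all of modulus at most $\lambda$. Thus $\|\Delta'\|_F$ and $\|\Delta'B^T\|_F$ are at most $2s\lambda\sqrt M$.

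Since $B_J^\dagger B_J=I$, the error $Y-A\widehat U$ equals $(A\Delta'B^T+\Xi)(B_J^\dagger)^T$ on $J$ and $-A\Delta'$ elsewhere. By (F1), $\|A\|\le C\sqrt M$ with probability at least $1-p/4$. As $\sigma\le1$, the assertion follows. ∎

**Remark 1.** Theorem 2 makes no assumption on the columns of $\widehat U$. It reduces (1) to $N$ separate imaging problems with operator $A$, to which any spatial prior can then be applied, for instance total variation.

### 4.2 Recovery of the Coefficients

**Theorem 3 (Exact Recovery).** In the setting of Theorem 2, let every column of $\widehat U$ have at most $k$ nonzero entries, and assume in addition $L\ge Ck\log(eM/k)$. With probability at least $1-p$ the following holds.

(a) Solving one $\ell^1$-problem per column of $Y$ recovers every column of $\widehat U$ with error at most $C\eta$.

(b) Let $\Xi=0$, let all nonzero entries of $\widehat U$ have modulus at least $\rho\in(0,1]$, and let $\delta=c\rho\sigma^2/(Msq)$, so that $\Lambda\le C\log(MT/(\rho\sigma))$. Then thresholding at $\rho/2$ and solving one linear system gives $\widehat U$ exactly.

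*Proof.* Part (a) follows from Theorem 2 and (F2). In (b) the error is below $\rho/2$ for small $c$, so thresholding finds the support of $\widehat U$. It remains to show that $U\mapsto AUB^T$ is injective on matrices with this support.

Suppose that $\Delta$ is supported there, with $\|\Delta\|_F=1$ and $A\Delta B^T=0$. Let $E=\Delta B^T$, $G=[E^TE+2\delta^2I]\in\mathcal G$ and $F=EG^{-1/2}$. Then $\|F\|\le1$ and $\Phi_0F=0$. Lemma 2(b) with $F'=F$ gives $\|F\|_F^2\le Ch<2r/3$.

We have $G\preceq E^TE+3\delta^2I$. Hence $\|Ex\|^2\ge\frac23x^TGx$ on the span of the eigenvectors of $G$ with eigenvalues above $9\delta^2$. This span therefore has dimension less than $r$, and $G$ is thin.

The rows of $\Delta$ belong to the set $\mathcal W$ defined by this $G$. So the proof of Theorem 2 applies with $\Delta$ in place of $\widehat U$, with $U=0$ and with $W=0$. It gives $Y=0$ and thus $\|A\Delta\|_F\le\eta<1$. The columns of $\Delta$ are $k$-sparse, so (F2) yields $\|A\Delta\|_F\ge1$, a contradiction. ∎

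**Remark 2 (Optimality).** Fix a support with $s$ entries in each row and $k$ entries in its fullest column. If $L<\max\{k,sM/T\}$, then $U\mapsto AUB^T$ is not injective on this support, for any $A$. A measurable decoder then recovers only a null set of these matrices. Hence, for fixed $s$, $q\ge T/2$ and $\Gamma\le M\log N$, the number of detectors in Theorem 3 is optimal up to a factor $O(\log(MN))$.

### 4.3 Continuous Dictionaries

Kinetic parameters do not lie on a grid. Let $b:[0,1]\to\mathbb R^T$ be smooth with $\|b\|\le1$ and $\|b'\|\le1$. We assume that $b$ is an *extended Chebyshev system*: for $y\ne0$, the function $\langle y,b(\cdot)\rangle$ has at most $T-1$ zeros, counted with multiplicity. After scaling, exponentials sampled at arbitrary distinct times are an example, as are their images under an invertible matrix.

For $x_1,\dots,x_T\in[0,1]$, the divided differences $b[x_1],b[x_1,x_2],\dots,b[x_1,\dots,x_T]$ then form an invertible matrix. In this subsection, $\sigma$ denotes the minimum of its least singular value over all nodes. By compactness, $\sigma\in(0,1]$.

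**Theorem 4 (Recovery without a Grid).** Let $Z$ have the rows $c_ib(\theta_i)$, where $0<\rho\le|c_i|\le1$ and $|\theta_i-\theta_j|\ge\zeta>0$ for $i\ne j$. Assume

$$L\ge C\,(M\log T+\Gamma)/T .$$

Then Algorithm 1, followed by $T$ $\ell^1$-problems, yields $\widetilde Z$ such that, with probability at least $1-p$,

$$\|\widetilde Z-Z\|_F\le CM\varepsilon,\qquad\text{where }\varepsilon=(4/\zeta)^{2T}\,\frac{\delta}{\rho\sigma}.$$

Each iteration requires one global minimization over $\theta\in[0,1]$ per pixel.

*Proof.* Let $\Sigma_0=\{tb(\theta):|t|\le1,\ \theta\in[0,1]\}$. Let $\mathcal D$ consist of the matrices whose $i$th row lies, for each $i$, in the span of $b(\theta_i)$ and $b[\theta_i,\theta]$ for some $\theta$.

*1. Entropy.* Fix $\gamma$ and $i$. Let $v(\theta)\ne0$ be the component of $\gamma^Tb[\theta_i,\theta]$ orthogonal to $\gamma^Tb(\theta_i)$. For $y\ne0$ orthogonal to $\gamma^Tb(\theta_i)$ we have

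$$(\theta-\theta_i)\langle y,v(\theta)\rangle=\langle\gamma y,b(\theta)\rangle,$$

so $\langle y,v(\cdot)\rangle$ has at most $T$ zeros. By Crofton's formula, the spherical curve $v/\|v\|$ has length at most $\pi T$. It therefore has a $1/(4T^2)$-net with at most $14T^3$ points.

Consequently, every $F\in\mathcal D\gamma$ with $\|F\|_F\le1$ is within $1/(4T^2)$ of the unit ball of one of at most $(14T^3)^M$ subspaces of $\mathcal D\gamma$, each of dimension $2M$. Taking nets of these balls shows that $H=CM\log T$ is an entropy bound. As before, $L\le M$ forces $T$ to be large, and Theorem 1 applies with $r=\lfloor T/2\rfloor-1$.

*2. Most pixels are accurate.* The rows of $E=Z-X$ have the form $E_i=c_ib(\theta_i)-c_i'b(\theta_i')$. Lemma 3 selects at most $r$ of them. Let $\Theta$ be the set of parameters occurring in the selected rows, so that $|\Theta|\le T-2$. Put $\omega(x)=\prod_{\xi\in\Theta}(x-\xi)$.

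All but at most $T$ pixels satisfy $\operatorname{dist}(\theta_i,\Theta)\ge\zeta/2$. For such a pixel, $|\omega(\theta_i)|\ge\mu:=(\zeta/2)^T$.

Let $g$ be either $\omega$ or $(x-\theta_i')\omega$, and choose nodes $x_1,\dots,x_T$ containing $\Theta\cup\{\theta_i,\theta_i'\}$. Let $y$ solve $\langle y,b[x_1,\dots,x_j]\rangle=g[x_1,\dots,x_j]$ for all $j\le T$. The polynomial $g$ is monic with fewer than $T$ roots, all in $[0,1]$, so $|g[x_1,\dots,x_j]|\le\binom{\deg g}{j-1}$. Hence $\|y\|\le2^T/\sigma$.

The function $\langle y,b(\cdot)\rangle$ agrees with $g$ at the nodes. In particular, $y$ is orthogonal to the selected rows, and Lemma 3 gives

$$|c_ig(\theta_i)-c_i'g(\theta_i')|=|\langle y,E_i\rangle|\le\nu:=5T2^T\delta/\sigma .$$

The second choice of $g$ shows $|\theta_i-\theta_i'|\le\nu/(\rho\mu)$. The first choice, together with $|\omega'|\le T$, then shows $|c_i-c_i'|\le(T+1)\nu/(\rho\mu^2)$. Since $T$ is large,

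$$\|E_i\|\le(T+2)\nu/(\rho\mu^2)\le\varepsilon .$$

*3. The remaining pixels.* Each column of $E$ is thus $T$-sparse up to an $\ell^1$-error of $M\varepsilon$. Moreover, $L\ge CT\log M$. We apply (F2) with $k=T$ and $\eta=\delta$ to the columns of $W-AX=AE+\Xi$. This recovers $E$ with Frobenius error at most $CM\varepsilon$, and we add the result to $X$. ∎

For exact data, an accuracy $\varepsilon_0\le1$ is reached with $\Lambda=O\big(T\log(4/\zeta)+\log(M/(\rho\sigma\varepsilon_0))\big)$.

## 5 Non-Tightness of Convex Regularization

In this section we show that the number of detectors in Theorem 3 cannot be reached, in general, by replacing the $\ell^{1,\infty}$-norm with a better convex functional.

Let $q\ge2$, $n=128q^4$, $N=2qn$, $\theta_j=\frac12+\frac j{2N}$ and $f(\theta)=(1,\theta,\dots,\theta^{q-1})$. We consider two dictionaries, with columns normalized to unit length:

(i) $T=q$ and $b_j\propto f(\theta_j)$, which is a grid of decaying exponentials;

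(ii) $T=q+1$ and $b_j\propto(1,(-1)^jf(\theta_j))$.

**Theorem 5 (Failure of Convex Regularizers).** Let $B$ be one of these dictionaries, and let $\mathcal R:\mathbb R^{M\times N}\to\mathbb R\cup\{+\infty\}$ be convex and independent of $A$. Then there is a matrix $\widehat U$ with the following properties.

- It has one nonzero entry in each row and at most $\lceil M/q\rceil$ in each column, with moduli in $[(q+1)^{-1/2},1]$.
- If $L\le cM$, then with probability at least $1-Ce^{-cM}$ there is $U'\ne\widehat U$ with $AU'B^T=A\widehat UB^T$ and $\mathcal R(U')\le\mathcal R(\widehat U)$.

In case (ii), both $\widehat U$ and $U'$ are nonnegative.

*Proof.* We work with the unnormalized columns, whose norms lie in $[1,\sqrt{q+1}]$, and with coefficients of modulus one. Rescaling the coefficients preserves convexity and gives the stated range.

*1. The signal.* Divide $[\frac12,1]$ into $n$ windows $I_a$ of length $1/(2n)$. Each contains $q$ pairs of consecutive grid points. In window $a$, we assign to pixel $i$ the pair with number $i\bmod q$, and we call its even index $j^+$ and its odd index $j^-$.

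For $y\in[-1,1]^M$, let row $i$ of $U(a,y)$ have the entry $(1+y_i)/2$ at $j^+$ and the entry $(1-y_i)/2$ at $j^-$. In case (i), the latter gets a negative sign. Apart from a leading entry $1$ in case (ii), row $i$ of $U(a,y)B^T$ equals

$$y_i\bar f_{a,i}+d_{a,i},\qquad \bar f_{a,i}=\tfrac12\big(f(\theta_{j^+})+f(\theta_{j^-})\big),\quad d_{a,i}=\tfrac12\big(f(\theta_{j^+})-f(\theta_{j^-})\big).$$

Let $\widehat U=U(a_0,\epsilon)$ maximize $\mathcal R$ among all $U(a,y)$ with $y\in\{\pm1\}^M$. By convexity, $\mathcal R\le\mathcal R(\widehat U)$ on the convex hull of all $U(a,y)$.

*2. A kernel vector.* We claim that, with the stated probability, there is $x\in\ker A$ with $\|x-\epsilon\|_\infty\le\frac12$. Otherwise, by separation, the function

$$\varphi(z)=\tfrac12\|A^Tz\|_1-\langle A^Tz,\epsilon\rangle$$

is negative at some unit vector $z$.

For fixed $z$, the entries of $A^Tz$ are independent, centered and subgaussian, with variance one and fourth moment at most $3$. Their first absolute moment is therefore at least $1/\sqrt3$. By Hoeffding's inequality, $\varphi(z)\ge M/8$ with probability at least $1-2e^{-cM}$. By (F1), $\varphi$ is $CM$-Lipschitz with probability at least $1-2e^{-M}$. A net of the sphere with $C^L$ points now proves the claim for $L\le cM$.

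*3. Small vectors are representable.* Identify $g\in\mathbb R^q$ with the polynomial $\langle g,f(\cdot)\rangle$, and let $\operatorname{osc}(g)$ be its largest oscillation on a window. Suppose that $\max_{[1/2,1]}|g|=1$. Markov's inequality gives $|g'|\le4q^2$, so $\operatorname{osc}(g)\le2q^2/n=1/(64q^2)$.

Furthermore, $|g|\ge\frac12$ on an interval of length $1/(8q^2)$. This interval contains at least $n/(8q^2)$ windows. Hence, for all $g$ and $i$,

$$\frac1{4n}\sum_a|\langle g,\bar f_{a,i}\rangle|\ge\operatorname{osc}(g).$$

The left-hand side is the support function of the convex set $\{\frac1{4n}\sum_ay^a\bar f_{a,i}:|y^a|\le1\}$. So this set contains every $v$ with $|\langle g,v\rangle|\le\operatorname{osc}(g)$ for all $g$.

*4. The competitor.* Fix $\theta_*\in I_{a_0}$ and put

$$v_i=\frac{x_i}2\big(\bar f_{a_0,i}-f(\theta_*)\big)+\frac14d_{a_0,i}-\frac1{4n}\sum_ad_{a,i}.$$

Then $|\langle g,v_i\rangle|\le(\frac34+\frac18+\frac18)\operatorname{osc}(g)$. By step 3 we can write $v_i=\frac1{4n}\sum_ay_i^a\bar f_{a,i}$ with $|y_i^a|\le1$. Since $\|\epsilon-x/2\|_\infty\le\frac34$, the matrix

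$$U'=\tfrac34\,U\big(a_0,\tfrac43(\epsilon-x/2)\big)+\frac1{4n}\sum_aU(a,y^a)$$

belongs to the convex hull from step 1.

Row $i$ of $(U'-\widehat U)B^T$ equals $-\frac{x_i}2f(\theta_*)$, preceded by a zero in case (ii). Since $x\ne0$ and $Ax=0$, we obtain $U'\ne\widehat U$ and $AU'B^T=A\widehat UB^T$. ∎

**Remark 3 (The Gap).** The Lagrange polynomials for any $q$ grid points have coefficient vectors of $\ell^1$-norm at most $(4N)^{q-1}$. Hence both dictionaries are $q$-independent with $\sigma=(4N)^{-q}$. Let $q$ be large and $M\ge q^4$. Theorem 3(b) with $p=1/M$ and $\Lambda\le C(\log M+q\log q)$ then recovers the matrix $\widehat U$ of Theorem 5 exactly from $L=\lceil CM\log q/q\rceil$ detectors. The convex model needs more detectors by a factor of order $q/\log q$.

## 6 Conclusions

For random spatial operators, we have shown that coherence of the dictionary does not prevent locally sparse reconstruction. For fixed $s$, dictionaries in general position and sufficiently large images, the number of detectors is within a logarithmic factor of the counting bound. The conditioning of the dictionary determines the precision required of the data, and it enters the number of detectors only logarithmically. The non-tightness suspected in [1] is confirmed in a strong form, since for the dictionaries of Section 5 it is shared by all convex functionals chosen independently of $A$.

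The results have limitations. They hold for each fixed signal rather than uniformly, and they do not cover the Radon transform or convolutions. Our bounds on the noise amplification can be exponential in $T$, the constants are not optimized, and we have not tested the algorithm numerically. We do not know whether the term $\Gamma$, or the second factor $s$ in (7), can be removed.

## Appendix A Proof of Lemma 1

We use the transportation method. Write $\ell=L_0$ and $X=\sqrt\ell\,\Phi_0$. Consider an event of probability $e^{-\kappa}>0$, and let $Y$ have the law of $X$ conditioned on it. The relative entropy of this law with respect to that of $X$ is $\kappa$. We claim that there is a coupling with

$$\mathbb E\big\|\mathbb E[Y-X\mid X]\big\|_F^2\le8\kappa,\qquad\mathbb E\big\|\mathbb E[Y-X\mid Y]\big\|_F^2\le8\kappa. \tag{8}$$

In the Gaussian case this follows from Talagrand's inequality [18], which provides a coupling with $\mathbb E\|Y-X\|_F^2\le2\kappa$.

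For signs we use Marton's coupling [19]. Enumerate the entries and let $\mu_i=\mathbb E[Y_i\mid Y_1,\dots,Y_{i-1}]$. The chain rule and Pinsker's inequality give $\sum_i\mathbb E\mu_i^2\le2\kappa$. With independent uniform variables $\omega_i\in[0,1]$, let $X_i=1$ exactly if $\omega_i\le\frac12$, and let $Y_i=1$ exactly if $\omega_i\le\frac{1+\mu_i}2$. Then

$$\mathbb P(X_i\ne Y_i\mid X,\omega_1,\dots,\omega_{i-1})\le|\mu_i|,\qquad\mathbb P(X_i\ne Y_i\mid Y)\le|\mu_i|.$$

Since $|X_i-Y_i|\le2$, Jensen's inequality yields (8).

For the first event of the lemma, (8) and $\|F\|\le4$ give

$$\sqrt\ell\,(\|F\|_F+u)\le\mathbb E\|YF\|_F\le\mathbb E\|XF\|_F+4\,\mathbb E\big\|\mathbb E[Y-X\mid Y]\big\|_F\le\sqrt\ell\,\|F\|_F+4\sqrt{8\kappa}.$$

Hence $\kappa\ge\ell u^2/128$.

For the second event we use $\mathbb E\langle XF,XF'\rangle=\ell\langle F,F'\rangle$ and obtain

$$\ell u\le\mathbb E\big(\langle XF,XF'\rangle-\langle YF,YF'\rangle\big)=\mathbb E\langle X-Y,\,YFF'^T\rangle+\mathbb E\langle X-Y,\,XF'F^T\rangle .$$

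On this event $\|YFF'^T\|_F\le\|YF\|\,\|F'\|_F\le4\sqrt\ell$. Moreover, $\mathbb E\|XF'F^T\|_F^2=\ell\|F'F^T\|_F^2\le16\ell$. We condition on $Y$ in the first term and on $X$ in the second. The Cauchy–Schwarz inequality and (8) then give $\ell u\le8\sqrt\ell\sqrt{8\kappa}$, that is, $\kappa\ge\ell u^2/512$. ∎
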